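# A Constant Number of Recalculations for Stochastic Linear Optimization over Tame Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how often an online learner must recalculate its solution when it may let the data decide when to do so. Rewards are stochastic and linear over a known compact set $K\subset\mathbb R^d$, the horizon $T$ is known, and only changes of solution are counted. Standard schedules use about $\log\log T$ recalculations. We show that if $K$ is semialgebraic, or more generally definable in an o-minimal structure, then a number independent of $T$ suffices. It gives regret $O(\sqrt T)$ with bounded i.i.d. data. It also gives regret $O(d\sqrt{T\log T})$ with bounded bandit rewards, where a solution is a distribution over actions. For a set described by $q$ polynomial inequalities of degree $g$ in $p$ variables, $p^{O(1)}\log(qg)$ recalculations are enough, and some polytopes need $\Omega(d\log(q/d))$. An assumption on $K$ is necessary: one convex set in the plane needs $\Omega(\log\log T)$.

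**Keywords:** Regret minimization · Recalculation schedules · Linear bandits · Semialgebraic sets

## 1 Introduction

Austhof and Reyzin [2] ask when a learner that rarely recalculates its solution can still achieve optimal regret. Given a solver with per-round regret $O(1/\sqrt t)$ after $t$ samples, they obtain cumulative regret $O(nT^{1/(2-2^{-n})})$ from $n$ recalculations. This exponent exceeds $1/2$ for every constant $n$. The same exponents, and the resulting budget of $\log\log T$, appear for bandits with few switches or batches [5,9,18,22] and for linear bandits [19,20]. Logarithmic budgets are known in more general settings [1,21].

In this paper we show that the budget need not grow with $T$ for any finite-dimensional linear problem with an algebraic description. The learner must choose from the data both when to recalculate and what input to give the solver.

We fix a nonempty compact set $K\subset\mathbb R^d$. A point $x\in K$ earns expected reward $\langle x,\theta\rangle$, where $\theta$ is unknown. Its **per-round regret** is

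$$\Delta(x,\theta)=h(\theta)-\langle x,\theta\rangle,\qquad h(\theta)=\max_{y\in K}\langle y,\theta\rangle .$$

The **expected cumulative regret** is $\mathcal R^T=\mathbb E\sum_{t=1}^T\Delta(x_t,\theta)$. A solver $\mathcal A$ maps each $s\in\mathbb R^d$, measurably, to a maximizer of $\langle x,s\rangle$ over $K$. We consider two kinds of feedback.

- With **full information**, $K$ has diameter at most $1$. After round $t$ the learner sees a point $z_t$, drawn i.i.d. from a distribution $D$ on the Euclidean unit ball with mean $\theta$. A **recalculation** is a call to $\mathcal A$ on a vector of the learner's choice. The output is played until the next call.
- With **bandit feedback**, the learner sees only a reward in $[-1,1]$, whose law depends only on $x_t$ and whose mean is $\langle x_t,\theta\rangle$. A solution is a finitely supported distribution on $K$, sampled afresh in every round. A **recalculation** replaces this distribution.

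The learner knows $K$ and $T$, and its initial solution is free. Our budgets hold on every run. Observation and computation are not charged: our learners inspect $K$ directly, and we make no claim about their running time.

We call $K$ **tame** if it is definable in an o-minimal expansion of the real field [7]. This includes all sets described with polynomials, exponentials, Boolean operations and quantifiers [23]. We say that $K$ has **format** $(p,q,g)$, where $p,q,g\ge2$, if it is a coordinate projection of a subset of $\mathbb R^p$ given by a Boolean combination of $q$ polynomial inequalities of degree at most $g$. After scaling, such sets cover bounded linear and semidefinite programs with a random objective, as well as principal component analysis. They also cover $k$-means, $k$-median and facility location when the data fall on $d$ known sites and the centers range over a box. There $x$ lists the negated cost at each site, and $z_t$ indicates a site.

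We prove the following.

- For every tame $K$, a number of recalculations independent of $T$ gives regret $O(\sqrt T)$ with full information (Theorem 1) and $O(d\sqrt{T\log T})$ with bandit feedback (Theorem 2). The constants in these regret bounds are absolute. For format $(p,q,g)$, the number is $p^{O(1)}\log(qg)$.
- Some polytopes given by $q$ inequalities require $\Omega(d\log(q/d))$ recalculations for these guarantees. One planar convex set requires $\Omega(\log\log T)$, even if polylogarithmic factors are allowed in the regret (Theorem 3).

In the worst case, the rates $\sqrt T$ and $d\sqrt T$ cannot be improved by any number of recalculations; see [6] for the latter. The bound in terms of the format parallels Goldberg and Jerrum's bound on VC dimension [12].

The closest earlier positive results concern two actions. There, sampling evenly until a stopping time and then committing gives regret $O(\sqrt T)$ [10], following work in sequential analysis [16]. For general action sets, the best budget we know of is $O(\log\log T)$ [19,20]. The matching lower bounds count batches whose lengths are fixed when they begin [9,18], or changes of the action itself [22], so they do not apply here. A footnote to Table 1 of [20] states without proof that the bound of [22] extends to randomized policies for multi-armed bandits. Theorem 2 rules this out for a fixed number of arms with bounded rewards. Theorem 3 supplies an action set on which such a bound does hold.

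Throughout, constants hidden by $O(\cdot)$ are absolute.

## 2 Warm up

With one recalculation, the schedule of [2] has regret $O(T^{2/3})$. On a ball we can do better, because curvature makes the regret quadratic in the estimation error, as in [14].

**Proposition 1.** *Let $K$ be a Euclidean ball of diameter $1$. With full information, one recalculation suffices for $\mathcal R^T\le2\sqrt T+2$.*

*Proof.* Assume $\theta\ne0$, and let $S_t=z_1+\dots+z_t$. Let $\tau$ be the first $t$ with $\|S_t\|\ge\sqrt T$, or $T$ if there is none. At time $\tau$, call $\mathcal A(S_\tau)$. By Wald's identity, the regret up to $\tau$ is at most $\|\theta\|\,\mathbb E\tau=\|\mathbb ES_\tau\|\le\sqrt T+1$. If $\tau<T$, each later round costs

$$\frac{\|\theta\|}{4}\left\|\frac{S_\tau}{\|S_\tau\|}-\frac{\theta}{\|\theta\|}\right\|^2\le\frac{\|\theta\|\,\|S_\tau-\tau\theta\|^2}{T}.$$

Since $\mathbb E\|S_\tau-\tau\theta\|^2\le\mathbb E\tau$, these rounds also contribute at most $\sqrt T+1$. □

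This learner treats $\theta=0$ as a candidate and waits for the data to refute it. Once that happens, the remaining estimation error matters only to second order. We will show that for any tame set, refuting a short list of candidates makes the error second order in one more direction.

## 3 Short Lists of Candidates

In Sections 3–5 we assume that $K$ is tame and that $K-K$ spans $\mathbb R^d$. The second assumption loses nothing. Projecting onto the span shifts all expected rewards by a common constant, which our estimators cancel. It increases the format to at most $(2p,q+2p,g)$.

Write $f_\theta(x)=\sqrt{\Delta(x,\theta)}$. We define a metric and, for $r>0$, a family of norms:

$$\rho(\theta,\theta')=\max_{x\in K}|f_\theta(x)-f_{\theta'}(x)|,\qquad |v|_{\theta,r}=\max_{x,y\in K}\frac{\langle x-y,v\rangle}{r+f_\theta(x)+f_\theta(y)}.$$

**Lemma 1.** *Let $\rho=\rho(\theta,\theta')$.*

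*(a) As $r$ grows, $|v|_{\theta,r}$ does not increase and $r|v|_{\theta,r}$ does not decrease.*

*(b) We have $|v|_{\theta',r+2\rho}\le|v|_{\theta,r}$, and hence $|v|_{\theta',r}\le(1+2\rho/r)|v|_{\theta,r}$.*

*(c) If $|\theta'-\theta|_{\theta,r}\le e$, then $\rho\le\sqrt{re}+2e$. In particular, $e\le r/4$ implies $\rho\le r$.*

*(d) We have $\Delta(\mathcal A(\theta'),\theta)\le\rho^2\le\max_{x,y\in K}\langle x-y,\theta'-\theta\rangle$.*

*Proof.* Parts (a) and (b) follow by comparing denominators. Put $x_0=\mathcal A(\theta)$ and $x_1=\mathcal A(\theta')$. Then $f_\theta(x_0)=0$ and $f_\theta(x_1)\le\rho$, which gives the first inequality of (d).

Let $E(x)=\Delta(x,\theta')-\Delta(x,\theta)$. Since $E(x_1)\le0\le E(x_0)$,

$$|E(x)|\le\max_{i=0,1}|E(x)-E(x_i)|=\max_{i=0,1}|\langle x-x_i,\theta'-\theta\rangle|.$$

Assume $\rho>0$, choose $x$ attaining it, and set $S=f_\theta(x)+f_{\theta'}(x)\ge\rho$. Then $|E(x)|=\rho S\ge\rho^2$, which finishes (d). For (c), the display gives $\rho S\le e(r+\rho+f_\theta(x))\le e(r+2S)$. Thus $\rho\le er/\rho+2e$, and solving for $\rho$ proves the claim. □

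Fix a target accuracy $\eta>0$. For $1\le k\le d$, let

$$\sigma_k(\theta,r)=\min_{\dim U=k}\ \max_{u\in U\setminus\{0\}}\frac{|u|_{\theta,\eta}}{|u|_{\theta,r}},$$

where $U$ ranges over subspaces. Set $\sigma_0=0$ and $\sigma_{d+1}=\infty$. A bound on $\sigma_k(\theta,r)$ says that, in $k$ directions, accuracy at the coarse scale $r$ already implies accuracy at the scale $\eta$. For $k\le d$, the function $\sigma_k$ is continuous, by compactness of the Grassmannian. Lemma 1(a) gives

$$\sigma_k(\theta,r)\le\sigma_k(\theta,Br)\le B\,\sigma_k(\theta,r)\qquad(B\ge1).\tag{1}$$

Take $k\in\{0,\dots,d\}$, numbers $B,C\ge1$ and $r>0$, and a vector $\nu$. For $\eta\le a\le r/4$, define

$$W_a=\{\theta:\ |\theta-\nu|_{\theta,r}\le a,\quad\sigma_k(\theta,r)\le C,\quad\sigma_{k+1}(\theta,a)\ge5B\}.$$

These are the parameters near $\nu$ that have $k$ such directions but lack a further one. The sets $W_a$ increase with $a$. By Lemma 1, their points satisfy $\rho(\theta,\nu)\le r$ and $|\theta-\nu|_{\nu,r}\le3a$. Hence $W=\{(\theta,a):\eta\le a\le r/4,\ \theta\in W_a\}$ is compact.

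We use three standard facts about o-minimal structures on $\mathbb R$ [7].

- The members of a definable family have a uniformly bounded number of connected components, each of which is path connected.
- Outside a finite set, a definable function of one variable is locally $C^2$, with a second derivative that is locally constant or strictly monotone.
- Points can be selected definably, and hence measurably, from the members of a definable family and from their components.

We apply the first fact to two families.

**(F1)** The set $\Lambda$ of local minimizers of the coordinate $a$ on $W$.

**(F2)** Take $\theta_0\in\mathbb R^d$, $b>0$ and a linear functional $\ell$ such that the compact set

$$\{\theta\in W_a:\ |\theta-\theta_0|_{\theta_0,b}\le b/4,\quad\ell(\theta-\theta_0)=\tau b/4\}\tag{2}$$

is nonempty for every $\tau\in[0,1]$. Let $\gamma(\tau)$ be its lexicographically least point. Let $\mathcal F$ be the space of functions on $[0,1]$ spanned by $1$, $h\circ\gamma$ and the coordinates of $\gamma$. For $\varphi\in\mathcal F$, take the finite set of exceptional points in the second fact.

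All real quantities above, including $B,C,\eta$ and the coefficients of $\varphi$, are parameters of these families. So one number $M_0$, depending only on $K$, bounds the number of components of every member.

If $K$ has format $(p,q,g)$, we may take

$$M_0\le(qg)^{p^{O(1)}}.\tag{3}$$

Indeed, a maximum over $K$, an extremum over subspaces given by their bases, a lexicographic minimum, a local minimum and a derivative each take a bounded number of quantifier blocks to express. Our definitions compose a bounded number of these operations. Each member of (F1) or (F2) therefore has a formula with $O(1)$ quantifier blocks, $p^{O(1)}$ variables, and $qp^{O(1)}$ polynomials of degree $O(g)$. Block quantifier elimination [3, Ch. 14] turns it into a quantifier-free formula in which the number and degrees of the polynomials are $(qg)^{p^{O(1)}}$. A quantifier-free formula with $q'$ polynomials of degree $g'$ in $v$ variables defines a set with $(q'g')^{O(v)}$ components [3, Ch. 7]. This proves (3).

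The next lemma uses a device from Yomdin–Gromov parametrization [13].

**Lemma 2.** *There is an integer $M\ge M_0$, with $M=O(d^3M_0^2)$, such that every $\gamma$ in (F2) has the following property. For some interval $I=[\tau_0-1/M,\tau_0+1/M]\subset(0,1)$, every $\varphi\in\mathcal F$ is $C^2$ on $I$ and satisfies*

$$\max\Big\{|\varphi'(\tau_0)|,\ \sup_I|\varphi''|\Big\}\le M\sup_{[0,1]}|\varphi-\varphi(\tau_0)|.$$

*Proof.* Choose an Auerbach basis of $\mathcal F$ in the supremum norm. It has at most $d+2$ elements $\varphi_i$, each of norm $1$, and the coefficients of any $\varphi$ are at most $\sup|\varphi|$ in absolute value.

Let $\lambda=1/(7((d+2)M_0+1))$. Some closed interval of length $6\lambda$ in $(0,1)$ avoids the exceptional points of all the $\varphi_i$, so each $\varphi_i''$ is monotone on it. Taking second differences with step $\lambda$, we find a point with $|\varphi_i''|\le4/\lambda^2$ in each outer third. By monotonicity, this bound holds throughout the middle third. Taylor's theorem then gives $|\varphi_i'(\tau_0)|\le4/\lambda$ at the midpoint $\tau_0$. Expand $\varphi-\varphi(\tau_0)$ in the basis and take $M=4(d+2)/\lambda^2$. □

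We now come to the main step. A long path in $W_a$ would supply the very direction that the points of $W_a$ lack.

**Lemma 3.** *Let $B=144CM$. Any two points joined by a path in $W_a$ are within $\rho$-distance $Ba$.*

*Proof.* Put $b=Ba$, and suppose a path in $W_a$ joins $\theta_0$ to $\theta_1$, where $\rho(\theta_0,\theta_1)>b$. Both points are within $r$ of $\nu$, so $b<2r$.

By Lemma 1(c), $|\theta_1-\theta_0|_{\theta_0,b}>b/4$. Let $\theta_2$ be the first point of the path with $|\theta_2-\theta_0|_{\theta_0,b}=b/4$. Choose $\ell$ of dual norm $1$ with $\ell(\theta_2-\theta_0)=b/4$. The part of the path up to $\theta_2$ meets every set (2), so $\gamma$ is defined. Also $\rho(\gamma(\tau),\theta_0)\le b$ for all $\tau$, by Lemma 1(c).

Take $\tau_0$ from Lemma 2, and put $\theta=\gamma(\tau_0)$ and $u=\gamma'(\tau_0)$. We claim that

$$|u|_{\theta,b}\ge b/12,\qquad|u|_{\theta,r}\le6Ma,\qquad|u|_{\theta,\eta}\le8Mb.\tag{4}$$

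The first bound follows from $\ell(u)=b/4$ and Lemma 1(b).

For the second, $\rho(\gamma(\tau),\theta)\le2r$, so Lemma 1(b) gives $|\gamma(\tau)-\nu|_{\theta,r}\le5a$. Thus $|\gamma(\tau)-\theta|_{\theta,r}\le6a$. Now apply Lemma 2 to the composition of $\gamma$ with a functional that norms $u$.

For the third, fix $x\in K$ and write $f=f_\theta(x)$. The function $\varphi_x(\tau)=\Delta(x,\gamma(\tau))$ is nonnegative and belongs to $\mathcal F$. Since $\rho(\gamma(\tau),\theta)\le2b$,

$$|\varphi_x(\tau)-\varphi_x(\tau_0)|\le4b(f+b).$$

If $f\ge b$, Lemma 2 gives $|\varphi_x'(\tau_0)|\le8Mbf$. If $f=0$, then $\tau_0$ is a minimum and $\varphi_x'(\tau_0)=0$. If $0<f<b$, then $|\varphi_x''|\le8Mb^2$ on $I$. As in Glaeser's inequality [11], a downhill step of length $\epsilon=f/(Mb)$ gives

$$0\le f^2-\epsilon|\varphi_x'(\tau_0)|+4Mb^2\epsilon^2,$$

so $|\varphi_x'(\tau_0)|\le5Mbf$. Hence for all $x,y\in K$,

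$$\langle x-y,u\rangle=\varphi_y'(\tau_0)-\varphi_x'(\tau_0)\le8Mb\,(f_\theta(x)+f_\theta(y)).$$

This proves (4).

Let $U$ witness $\sigma_k(\theta,r)\le C$, with $U=\{0\}$ if $k=0$. Consider $w=v+\beta u$ with $v\in U$, and write $\omega=|w|_{\theta,b}$. Since $b<2r$, we have $|w|_{\theta,r}\le2\omega$. Therefore

$$|v|_{\theta,\eta}\le C|v|_{\theta,r}\le C(2\omega+6Ma|\beta|)=2C\omega+|\beta|b/24.$$

Since $b\ge\eta$, we also have

$$|\beta|b/12\le|\beta u|_{\theta,b}\le\omega+|v|_{\theta,\eta}\le3C\omega+|\beta|b/24.$$

So $|\beta|b\le72C\omega$. In particular, $w=0$ forces $\beta=0$, and thus $u\notin U$. If $k=d$, this is already a contradiction. Otherwise,

$$|w|_{\theta,\eta}\le5C\omega+576CM\omega\le581CM\,|w|_{\theta,b}$$

holds on the $(k+1)$-dimensional space $U+\mathbb Ru$. By (1), $\sigma_{k+1}(\theta,a)\le581CM<5B$, which contradicts $\theta\in W_a$. □

**Lemma 4.** *Let $B=144CM$. There is a nonempty list $L$ of at most $M$ vectors, determined by $k,C,\nu,r,\eta$, with the following property. For every $a\in[\eta,r/4]$, each point of $W_a$ is within $\rho$-distance $Ba$ of a member of $L$.*

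*Proof.* If $W$ is empty, take $L=\{\nu\}$. Otherwise pick one pair $(s,a')$ from each component of $\Lambda$, and put $s$ in $L$. A function on a subset of Euclidean space has only countably many local minimum values. So the last coordinate is constant on each component of $\Lambda$.

Let $\theta\in W_a$, and let $Q$ be the component of $\{(\theta',a')\in W:a'\le a\}$ that contains $(\theta,a)$. This set has finitely many components, so $Q$ is compact and relatively open in it. A minimizer of $a'$ on $Q$ therefore lies in $\Lambda$. Its component in $\Lambda$ has constant last coordinate, and so is contained in $Q$.

Thus $Q$ contains one of the chosen pairs. Since $Q$ is path connected and projects into $W_a$, Lemma 3 applies. □

We note that one list serves all scales $a$ at once. This is what removes the dependence on $T$.

## 4 Constant Number of Recalculations with Full Information

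We first describe a search that does not depend on the kind of feedback. From now on $\theta$ is the true parameter. In both models, $\langle x-y,\theta\rangle\le2$ for all $x,y\in K$. The search uses two operations.

- A **probe** of a vector $s$ returns a pair $(\nu,R)$ with $R>0$ and $\rho(s,\nu)\ge8R$. The pair is **accurate** if $\rho(\nu,\theta)\le R$.
- A **measurement** returns an estimate of $\theta$.

The search keeps a **reference pair**, which is the pair with the smallest radius $R$ seen so far. It begins with the accurate pair $(0,\,2+2/\eta)$. Define

$$C_0=1,\qquad B_k=144MC_k,\qquad C_{k+1}=5B_k^2,\qquad m=(d+1)(1+\log_2M).$$

Then $B_d\le(720M)^{2^{d+1}}$, so $\log\log B_d=O(m)$. For the levels $k=0,\dots,d$ in turn, the search does the following.

1. Let $R_k$ be the reference radius. Set $\nu_0=0$, and for $k\ge1$ obtain $\nu_k$ by a measurement.
2. Form the list of Lemma 4 for $(k,C_k,\nu_k,R_k,\eta)$.
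3. While the list is nonempty, find a smallest closed $\rho$-ball that is centered at a member and contains more than half of the members. Probe its center to get $(\nu,R)$. Delete all members farther than $2R$ from $\nu$.

The smallest majority ball is a device of Nemirovski and Yudin [17]. Let $R_{d+1}$ be the final reference radius, and write $e_k=|\nu_k-\theta|_{\theta,R_k}$. Observe that $e_0\le2/R_0\le\eta$.

**Proposition 2.** *The search makes at most $m$ probes and $d$ measurements. If it finishes and all its probes are accurate, then*

$$R_{d+1}<B_d\max\{\eta,e_1,\dots,e_d\}.$$

*Proof.* Suppose more than half of the list survives a probe of $s$. The survivors are within $4R$ of one another, so the chosen ball has radius at most $4R$. Two majorities intersect, so this ball contains a survivor. Then $\rho(s,\nu)\le6R$, contrary to the definition of a probe. Every probe thus removes at least half of the list, which gives the count.

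Now suppose that the probes are accurate and the stated inequality fails. We show by induction that $\sigma_k(\theta,R_k)\le C_k$. This is trivial for $k=0$.

Given the claim for $k$, put $a=R_{k+1}/B_k$. Then $\max\{\eta,e_k\}\le a\le R_k/4$. Each member of the list at level $k$ was deleted by an accurate probe of radius at least $R_{k+1}$. Its distance from $\theta$ therefore exceeds $R_{k+1}=B_ka$, and Lemma 4 shows that $\theta\notin W_a$. The first two conditions defining $W_a$ hold, so $\sigma_{k+1}(\theta,a)<5B_k$. By (1), $\sigma_{k+1}(\theta,R_{k+1})\le5B_k^2=C_{k+1}$.

The step $k=d$ contradicts $\sigma_{d+1}=\infty$. □

**Proposition 3.** *With full information, $m+1$ recalculations suffice for $\mathcal R^T\le H\sqrt T$, where $H=O(dm+d^2B_d^2)$.*

*Proof.* Divide the rounds into $N=\lceil T/(d+1)\rceil$ blocks of length $d+1$, extending the horizon if needed. The positions within a block give independent streams $0,\dots,d$. Let $\hat\theta^i_t$ be the mean of stream $i$ after $t$ blocks. Put

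$$\eta=N^{-1/4},\qquad r_t=\eta\sqrt{N/t}.$$

The search starts after the first block. To probe $s$, test whether $\rho(s,\hat\theta^0_t)\ge r_t$, where $t$ blocks have been completed. If so, return $(\hat\theta^0_t,r_t/8)$. If not, play $\mathcal A(s)$ for a block and test again. The measurement at level $k$ returns the current $\hat\theta^k_t$. If the search finishes after $\tau$ blocks, play $\mathcal A(\hat\theta^0_\tau)$ from then on. This takes at most $m+1$ calls to $\mathcal A$.

Let $X_t=t\|\hat\theta^0_t-\theta\|$ and $\zeta=\max_{t\le N}X_t/(tN)^{1/4}$. We have $\mathbb EX_t^4=O(t^2)$. Doob's inequality on dyadic ranges of $t$ then gives

$$\mathbb E\zeta^4\le\sum_{j:\,2^j\le N}\frac{O(4^j)}{2^jN}=O(1).$$

By Lemma 1(d), $\rho(\hat\theta^0_t,\theta)^2\le X_t/t$.

Consider a probe of $s$ whose last failed test came after $t$ blocks. It plays $\mathcal A(s)$ for at most $t$ blocks, with per-round regret at most

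$$\rho(s,\theta)^2\le2r_t^2+2X_t/t\le2(1+\zeta)\sqrt N/t.$$

So the first block and all probes together have expected regret $O(dm\sqrt N)$.

It remains to bound the regret after $\tau$. If level $k\ge1$ starts after $t$ blocks, set $\xi_k=\sqrt t\,\|\hat\theta^k_t-\theta\|$. If it never starts, set $\xi_k=0$. The starting time depends only on streams $0,\dots,k-1$, so $\mathbb E\xi_k^2\le1$. Thus $\xi=\max_k\xi_k$ satisfies $\mathbb E\xi^2\le d$. Also $e_k\le\|\nu_k-\theta\|/R_k=8\xi_k\eta$.

If all probes are accurate, Proposition 2 with $R_{d+1}=r_\tau/8$ gives

$$N/\tau\le(64B_d)^2(1+\xi)^2.$$

Otherwise $X_t>\sqrt N/64$ for some $t\le\tau$, which gives $N/\tau\le(64\zeta)^4$. In either case, by Young's inequality, the final solution has per-round regret at most

$$\frac{X_\tau}{\tau}\le\frac{\zeta}{\sqrt N}\Big(\frac N\tau\Big)^{3/4}=O\!\left(\frac{B_d^2\,\big(\zeta^4+(1+\xi)^2\big)}{\sqrt N}\right).$$

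Taking expectations and multiplying by $(d+1)N$ completes the proof. □

A few more recalculations, at fixed times, remove the factor $H$.

**Theorem 1.** *Let $K$ be a tame compact set of diameter at most $1$. There is a number $n_K$, independent of $T$, with the following property. For every $T$, some learner with full information makes at most $n_K$ recalculations and has*

$$\mathcal R^T=O(\sqrt T)$$

*for every distribution $D$ on the unit ball. If $K$ has format $(p,q,g)$, then $n_K\le p^{O(1)}\log(qg)$.*

*Proof.* Put $u_j=2^{-(3/2)^j}$ and $t_j=\lceil Tu_j\rceil$. Let $J$ be the least index with $u_J\le H^{-2}$. Then $J=O(m)$.

Use Proposition 3 with horizon $t_J$. If $t_J=1$, this costs at most $1$. Otherwise $t_J\le2Tu_J$, and it costs at most $\sqrt{2T}$.

Then call $\mathcal A$ on the mean of all samples at the times $t_J,\dots,t_0$. By Lemma 1(d), a call at time $t$ has expected per-round regret at most $1/\sqrt t$. The remaining regret is therefore at most

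$$\sum_{j=1}^J\frac{Tu_{j-1}}{\sqrt{Tu_j}}+\sqrt{2T}\le\sqrt T\sum_{j\ge0}u_j^{1/4}+\sqrt{2T}=O(\sqrt T).$$

We used $O(m)=O(d\log M)$ recalculations, and (3) gives the last claim. □

We observe that the fixed times alone, continued until $t_J=1$, give regret $O(\sqrt T)$ with $O(\log\log T)$ recalculations for any $K$ of diameter at most $1$. This calculation uses only the per-round bound $1/\sqrt t$. Lemma 4 of [2], which excludes such schedules, therefore needs a restriction on its hidden constant. We do not use that lemma.

## 5 Constant Number of Recalculations with Bandit Feedback

With bandit feedback, the solution itself must collect the data that could refute it. We use an optimal design reweighted by regret, as in [8], together with truncated means, as in [4]. Let $T\ge2$ and $\kappa=16d\sqrt{\ln T}$.

**Lemma 5.** *For every $s\in\mathbb R^d$ and $r>0$, there is a finitely supported distribution $\pi(s,r)$ on $K$ with per-round regret at most $r^2+2\rho(s,\theta)^2$. For each $t$, playing it for $t$ rounds yields an estimate $\nu$ such that, with probability at least $1-2dT^{-4}$,*

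$$|\nu-\theta|_{s,r}\le\frac{\kappa}{r\sqrt t}.$$

*Proof.* For $x,y\in K$, write $c=r+f_s(x)+f_s(y)$ and $w=(x-y)/c$. These vectors $w$ form a compact spanning set. By the Kiefer–Wolfowitz theorem [15], some finitely supported distribution on pairs has an invertible $\Sigma=\mathbb E[ww^\top]$ with $w^\top\Sigma^{-1}w\le d$ for every pair. Hence $|v|_{s,r}\le\sqrt d\,\|\Sigma^{1/2}v\|$.

To sample from $\pi(s,r)$, draw a pair from this distribution. With probability $r^2/c^2$, explore by playing $x$ or $y$ according to whether a fair sign $\chi$ is $+1$ or $-1$. Otherwise play $\mathcal A(s)$. The mean of $\Delta(\cdot,s)$ is at most $r^2/2$. The regret bound follows from $\Delta(\cdot,\theta)\le2\Delta(\cdot,s)+2\rho(s,\theta)^2$.

On an exploring round with reward $G$, let

$$Y=2\chi G\,\frac{c}{r^2}\,\Sigma^{-1/2}w,$$

and let $Y=0$ on other rounds. Then $\mathbb EY=\Sigma^{1/2}\theta$, and $\mathbb EY_j^2\le4/r^2$ for each coordinate $j$.

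Clip each coordinate at $\pm\sqrt{t/\ln T}/r$, and let $\bar Y$ be the average of the clipped vectors. Clipping moves each mean by at most $4\sqrt{\ln T}/(r\sqrt t)$. By Bernstein's inequality, each coordinate of $\bar Y$ is within $12\sqrt{\ln T}/(r\sqrt t)$ of its mean, except with probability $2T^{-4}$. Take $\nu=\Sigma^{-1/2}\bar Y$. □

**Theorem 2.** *Let $K\subset\mathbb R^d$ be a tame compact set. There is a number $n_K$, independent of $T$, with the following property. For every $T\ge2$, some learner with bandit feedback changes its distribution over actions at most $n_K$ times and has*

$$\mathcal R^T=O\big(d\sqrt{T\log T}\big)$$

*on every instance with rewards in $[-1,1]$. If $K$ has format $(p,q,g)$, then $n_K\le p^{O(1)}\log(qg)$.*

*Proof.* We show that the regret is $O(\kappa\sqrt T)$. Each round costs at most $2$, so we may assume $T\ge\kappa^2$. Every use of Lemma 5 starts with fresh samples. There are at most $T$ uses and $T$ possible lengths, so all estimates obey the lemma except with probability $2dT^{-2}$. The exceptional event contributes $O(1)$ to the regret, and we work outside it. Set

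$$\eta_*=(\kappa^2/T)^{1/4},\qquad\eta=\sqrt m\,\eta_*,\qquad T_0=T/m^2,\qquad\epsilon_t=\frac{\kappa}{\eta\sqrt t}=\eta\sqrt{T_0/t}.$$

The learner has two phases, and simply stops if the horizon is reached.

*First phase.* We find a vector within $\rho$-distance $500B_d\eta$ of $\theta$. If $T_0<1$, then $\eta\ge\sqrt\kappa\ge2$, and the vector $0$ will do. Otherwise we run the search.

To probe $s$, play $\pi(s,\eta)$. After its $t$-th round, for $t\le T_0$, compute the estimate $\nu$ and the distance $P=\rho(s,\nu)$. If $P\ge300\epsilon_t$, return $(\nu,P/8)$. By Lemma 1(b), $|\theta-\nu|_{\nu,\eta+2P}\le\epsilon_t$. Lemma 1(c) and $\eta\le\epsilon_t$ then give

$$\rho(\nu,\theta)\le\sqrt{(\epsilon_t+2P)\epsilon_t}+2\epsilon_t.$$

If the test succeeds, the right side is at most $P/8$, so the probe is accurate. If it fails, then $\rho(s,\theta)\le327\epsilon_t$. If it still fails at $t=\lfloor T_0\rfloor$, we abandon the search and output $s$, which is within $500\eta$ of $\theta$.

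A probe lasting $t+1\ge2$ rounds failed its test at $t$, so its regret is $O(t\epsilon_t^2)=O(\kappa^2/\eta^2)$. A probe lasting one round obeys the same bound, since $\kappa^2/\eta^2=\kappa\sqrt{T_0}\ge1$.

For a measurement with reference pair $(\nu,R)$, play $\pi(\nu,R)$ for $\lceil\kappa^2/(R\eta)^2\rceil$ rounds and return the estimate. The pair is accurate, so this costs at most $2+3\kappa^2/\eta^2$. Lemmas 5 and 1(b) give $e_k\le3\eta$.

If the search finishes, we output the reference vector. By Proposition 2, it is within $3B_d\eta$ of $\theta$. The whole phase costs $O((m+d)\kappa^2/\eta^2)=O(\kappa\sqrt T)$.

*Second phase.* We maintain $\nu$ and $\lambda$ with $\rho(\nu,\theta)\le\lambda\eta_*$. Initially $\lambda=\min\{500B_d\sqrt m,\ 2/\eta_*\}$, and $\nu$ is the output of the first phase or $0$, respectively.

While $\lambda>3^8$, play $\pi(\nu,\lambda\eta_*)$ for $\lceil T/\lambda^3\rceil$ rounds. This costs at most $2+3\kappa\sqrt T/\lambda$. By Lemmas 5 and 1(b), the resulting estimate $\nu'$ satisfies $|\nu'-\theta|_{\theta,\lambda\eta_*}\le3\sqrt\lambda\,\eta_*$. Lemma 1(c) gives

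$$\rho(\nu',\theta)\le\big(\sqrt3\,\lambda^{3/4}+6\lambda^{1/2}\big)\eta_*\le\lambda^{7/8}\eta_*.$$

Replace $(\nu,\lambda)$ by $(\nu',\lambda^{7/8})$ and repeat.

The number of repetitions is both $O(m)$ and $O(\log\log T)$, and the values $1/\lambda$ sum to $O(1)$. So the repetitions cost $O(\kappa\sqrt T)$. Once $\lambda\le3^8$, play $\mathcal A(\nu)$ to the end, at a cost of $O(T\eta_*^2)=O(\kappa\sqrt T)$.

The learner makes $O(m)$ recalculations whether or not its estimates are correct. Again (3) gives the last claim. □

## 6 Sets Requiring Increasing Recalculations in T

We finish by showing that the budget must depend on the description of $K$. The construction nests corners of $h$ at the time scales used in the lower bounds of [9,18,22].

We allow the learner full information, private randomness and randomized solutions. Our sets lie in the unit ball, so such a learner can simulate bandit feedback with rewards $\langle x_t,z_t\rangle$. The bounds therefore hold in both models.

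**Lemma 6.** *Let $d\ge2$ be even, let $b\ge1$ be an integer, and let $n=db/2-1$ and $\lambda\ge2$. There is a polytope $K\subset\mathbb R^d$, contained in the ball of radius $1/2$ about the origin and given by $d2^b$ linear inequalities, with the following property. For every $T\ge\lambda^{2^{n+2}}$, each learner with at most $n$ recalculations has*

$$\mathcal R^T\ge2^{-2^{n+4}}\lambda\sqrt T$$

*for some distribution $D$ on the unit ball.*

*Proof.* Define $u_{n+1}=1$ and $u_{j-1}=(u_j/\lambda)^2$. Put $t_j=Tu_j$ and $\delta_j=1/(4\sqrt{t_{j-1}})$. Then

$$t_0\ge1,\qquad t_j\ge4t_{j-1},\qquad\sum_j\delta_j\le2\delta_1\le\tfrac12,\qquad t_j\delta_j=\lambda\sqrt T/4.$$

The ratios $\delta_j/\delta_1$ do not depend on $T$.

Split $\{1,\dots,n+1\}$ into $d/2$ consecutive groups of size $b$. Write the coordinates of $\mathbb R^d$ as pairs $(\alpha_i,\beta_i)$, one for each group. For a string $w$ of at most $n+1$ signs, let $\mu_w$ have the coordinates

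$$\alpha_i=\sum_{j\le|w|,\ j\text{ in group }i}w_j\delta_j,\qquad\beta_i=\delta_1.$$

Let $D_w$ have independent coordinates $\pm1/\sqrt d$ and mean $\theta_w=\mu_w/\sqrt d$.

Let $V_i$ be the set of ratios $\alpha_i/\beta_i$ of those $\mu_w$ for which $|w|+1$ is in group $i$. It has fewer than $2^b$ elements, lies in $[-2,2]$, and does not depend on $T$. Let $K$ be the sum of segments whose support function is

$$h(\alpha,\beta)=c_0\sum_i\sum_{v\in V_i}|\alpha_i-v\beta_i|,\qquad c_0=\frac{2}{5d2^b}.$$

It lies in the ball of radius $1/2$. It is a product of $d/2$ polygons, each given by at most $2^{b+1}$ inequalities.

Suppose $|w|=j-1$. Then $\theta_w$ is the midpoint of $\theta_{w+}$ and $\theta_{w-}$, and one term of $h$ has a corner there. For every $x\in K$,

$$\Delta(x,\theta_{w+})+\Delta(x,\theta_{w-})\ge h(\theta_{w+})+h(\theta_{w-})-2h(\theta_w)\ge2c_0\delta_j/\sqrt d.\tag{5}$$

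So every solution, randomized or not, has per-round regret at least $c_0\delta_j/\sqrt d$ for one of the two extensions of $w$. We call it *bad* for that extension.

Let $E_j$ be the event that at least $j$ recalculations precede the play of round $\lfloor t_j\rfloor$. Put $p_j=16^{1-2^j}$, so that $p_0=1$ and $p_j=p_{j-1}^2/16$. Suppose that $\Pr_w(E_{j-1})\ge p_{j-1}$ for some $w$ of length $j-1$. This holds for $j=1$.

For one extension $w'$ of $w$, the event

$$F=E_{j-1}\cap\{\text{the solution in round }\lfloor t_{j-1}\rfloor\text{ is bad for }w'\}$$

has $\Pr_w(F)\ge p_{j-1}/2$. This event depends on at most $t_{j-1}$ samples. Under $D_{w'}$, the likelihood ratio of these samples has second moment at most $(1+\frac43\delta_j^2)^{t_{j-1}}\le2$. By Cauchy–Schwarz,

$$\Pr\nolimits_{w'}(F)\ge\Pr\nolimits_w(F)^2/2\ge2p_j.$$

If $\Pr_{w'}(E_j)\ge p_j$, we continue with $w'$. Since $E_{n+1}$ is impossible, at some step we instead have $\Pr_{w'}(F\setminus E_j)\ge p_j$. On this event the bad solution is kept for at least $t_j/2$ rounds. Hence under $D_{w'}$,

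$$\mathcal R^T\ge p_{n+1}\frac{c_0}{\sqrt d}\cdot\frac{\lambda\sqrt T}{8}.$$

Finally, $p_{n+1}/8\ge2^{-2^{n+3}}$. Since $d/2$ and $b$ are at most $n+1$, we also have $c_0/\sqrt d\ge2^{-3n-6}\ge2^{-2^{n+3}}$. □

**Theorem 3.** *The following hold with either kind of feedback.*

*(a) Let $d\ge2$ be even and $q=d2^b$ for an integer $b\ge1$. For some polytope in $\mathbb R^d$ given by $q$ linear inequalities, the guarantees of Theorems 1 and 2 require $n_K\ge\frac d2\log_2(q/d)$.*

*(b) There is a compact convex set $K\subset\mathbb R^2$ of diameter at most $1$ such that, for all large $T$, each learner with at most $\frac12\log_2\log_2T-4$ recalculations has*

$$\mathcal R^T\ge2^{\sqrt{\log_2T}}\sqrt T$$

*on some instance.*

*Proof.* For (a), take $T=\lambda^{2^{n+2}}$ in Lemma 6, with $\lambda$ an integer. For large $\lambda$, the lower bound exceeds any fixed multiple of $d\sqrt{T\log T}$.

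For (b), let $K_n$ be the polygon of Lemma 6 with $d=2$, $b=n+1$ and $\lambda=2^{2^{n+6}}$. Let $K$ be the Minkowski sum $\sum_{n\ge0}2^{-n-1}K_n$. Support functions add, and each one is convex. So (5) holds for $K$ with its right side multiplied by $2^{-n-1}$, and the rest of that proof is unchanged. Whenever $T\ge2^{2^{2n+8}}$, a learner with at most $n$ recalculations thus has regret at least

$$2^{-n-1}\cdot2^{-2^{n+4}}\cdot2^{2^{n+6}}\sqrt T\ge2^{2^{n+5}}\sqrt T$$

on some instance. Choose $n=\lfloor\frac12\log_2\log_2T\rfloor-4$. Then the condition on $T$ holds, and $2^{n+5}\ge\sqrt{\log_2T}$. □

We note that for polytopes of fixed dimension $d\ge2$ given by $q$ inequalities, the worst-case budget in Theorems 1 and 2 is therefore of order exactly $\log q$. The best power of the dimension remains open.
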